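\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Envy-Free Division of Time:\\ How Much Must Agents Agree on the Layers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-layered cake cutting, $m$ resources are shared over time among $n\ge m$ agents. Everything must be allocated, nobody may hold two resources at once, and each agent uses each resource during at most one interval. Igarashi and Meunier showed that an envy-free division exists when $n$ is a prime power. We show that one exists for \emph{all} $m\le n$ if the agents share a time-independent ranking of the resources and of being idle. Their valuations may otherwise be arbitrary continuous functions, for goods or for chores. This follows from an exact characterization. Pad the cake to $n$ ordered layers, and call $k$ \emph{supported} if, whenever $k$ bundles hold precisely the first $k$ layers, at least $k$ agents have a favorite among those bundles. For closed preferences over $n$ layers, a set of supported numbers guarantees an envy-free division if and only if some prime divides $\binom nk$ for every other $k$ with $0<k<n$. For monotone subadditive valuations with no agreement at all, we give a polynomial-time algorithm with envy ratio at most $4+\varepsilon$ for all $m\le n$.
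\end{abstract}

\section{Introduction}
Six research groups share five meeting rooms for a day. One group needs a room mostly in the morning, another in the evening; one cares a great deal about the size of the room, another hardly at all. They do agree that a larger room is never worse than a smaller one. Is there a timetable in which no group would rather have the schedule of another?

For a single room, the answer is given by the classical theorem on envy-free cake cutting with connected pieces \citep{Stromquist,Woodall,Su}. For several rooms, \citet{HIS} introduced the \emph{multi-layered cake}, with one layer for each room. They required divisions to be complete, \emph{feasible} (nobody is in two rooms at once) and \emph{contiguous} (nobody returns to a room). They asked when such a division can be envy-free, and pointed out why the usual proof by Sperner's lemma breaks down: a moving knife now exchanges one room for another, and no longer simply enlarges a piece.

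\citet{IM} used equivariant topology to prove existence whenever the number of agents is a prime power. Their theorem needs no assumption on the preferences beyond closedness, and in that generality it fails for all other numbers of agents. In particular, it says nothing about our six groups. The one-layer theorem has the opposite character: it holds for any number of agents, but uses their agreement that some cake is better than none. This leads to the question we study.
\begin{quote}
\textit{How much must the agents agree on the layers for an envy-free, feasible and contiguous division to exist?}
\end{quote}

\subsection{Our Results}
We add $n-m$ idle layers and put the $n$ layers in some order. A threshold $k\in\{1,\dots,n-1\}$ is \emph{supported} if, whenever $k$ bundles hold precisely the first $k$ layers, at least $k$ agents have a favorite among those bundles. Our main result determines which thresholds are needed.

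\begin{theorem}\label{thm:main}
Consider $n$ agents and $n$ ordered layers, and let $R\subseteq\{1,\dots,n-1\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every profile of closed preferences that supports all thresholds in $R$ admits a complete, feasible and contiguous envy-free division.
\item[(b)] Some prime divides $\binom nk$ for every $k\in\{1,\dots,n-1\}\setminus R$.
\end{enumerate}
\end{theorem}

For $R=\emptyset$, condition (b) says that $n$ is a prime power, and we recover the known result. When $R$ contains every threshold, (b) is vacuous. Hence \emph{commonly ranked layers can be divided without envy for every $m\le n$}. This covers goods and chores, non-additive valuations, and the case $m=n$ in which nobody is ever idle. Its proof needs only the Brouwer degree, so the classical method does extend to many layers in this setting.

Much less than a common ranking is often enough. For goods, it suffices that $m-1$ of the agents share a ranking. If $n$ is large and $m\le n-n^{0.525}$, it suffices that about $n^{0.525}$ agents agree on that many best layers and on their order. The implication from (a) to (b) uses preferences that may depend on the whole division; we do not prove it for valuations.

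Finally, we drop all agreement and turn to approximate fairness, another direction proposed by \citet{HIS}. For all $m\le n$ and monotone subadditive valuations, we compute a division in which each agent values every bundle at most $4+\varepsilon$ times her own. Table~\ref{tab} gives an overview.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Agents and layers & Preferences & Guarantee & \\ \midrule
any $m\le n$ & closed, $R$ satisfies (b) & envy-free & Thm.~\ref{thm:exist}\\
any $m\le n$ & commonly ranked layers & envy-free & Thm.~\ref{thm:ranked}\\
$m=n$ & closed, $R$ violates (b) & envy may be unavoidable & Thm.~\ref{thm:tight}\\
any $m\le n$ & monotone subadditive & ratio $4+\varepsilon$, poly.\ time & Thm.~\ref{thm:approx}\\ \bottomrule
\end{tabular}
\caption{Summary of the results. All divisions are complete, feasible and contiguous.}\label{tab}
\end{table}

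\subsection{Related Work}
\citet{HIS} obtained contiguous envy-free divisions of two layers for two agents, and for three agents of whom two are identical. Besides the prime-power theorem, \citet{IM} gave an FPTAS for two layers and three groups, and proved that proportional divisions exist for additive valuations and all $m\le n$. \citet{Sanpui} gave further procedures for proportionality. Polynomial-time approximations of envy-freeness on one layer are due to \citet{ABKR}, \citet{GHS} and \citet{BK}.

Our proofs build on several earlier ideas. The cut in Section~\ref{sec:cut} extends the diagonal pieces and merges of \citet{HIS}; for single tracks it is essentially the rule of \citet{GS} for preemptive scheduling on machines of different speeds. Within a block of prime-power size, we use the chessboard encoding of \citet{IM}, who follow \citet{JPZ}, together with the standard cohomological argument behind the theorem of \citet{Volovikov}. Averaging the agents' demands goes back to \citet{Gale}. Our counterexamples refine the mapping-degree construction of \citet{AK}, where binomial coefficients already appear. The first phase of our algorithm is the interval-growing procedure of \citet{ABKR}.

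\section{Our Model}
We write $[n]=\{1,\dots,n\}$. There are $n$ agents and $m\le n$ layers, each a copy of the time interval $[0,1]$. A layer that is available only for part of the time is extended by cake that the agents ignore. A \emph{layered piece} consists of finitely many intervals in each layer. Throughout, sets of length zero are disregarded; in particular, a piece \emph{meets} a layer if it has positive length there. A layered piece is \emph{contiguous} if it has at most one interval in each layer, and \emph{non-overlapping} if it contains at most one layer at any time.

A \emph{division} $\calA=(A_1,\dots,A_n)$ is a partition of the entire cake into $n$ contiguous, non-overlapping layered pieces, called \emph{bundles}. Thus all divisions in this paper are complete, feasible and contiguous. The distance between two layered pieces is the length of their symmetric difference, and the distance between two divisions is the sum of the distances between corresponding bundles.

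\paragraph{Preferences and fairness.}
We use the model of \citet{IM}. In every division, each agent \emph{prefers} at least one bundle, and her choice does not depend on how the bundles are numbered. Her preferences are \emph{closed} if, for each $j$, the set of divisions in which she prefers bundle $j$ is closed. A division is \emph{envy-free} if its bundles can be matched to the agents so that everyone receives a preferred bundle.

The main example is a \emph{valuation}: a continuous real function $V_i$ on layered pieces, where agent $i$ prefers the bundles of highest value. The cake is a \emph{good} for $i$ if $V_i$ is nondecreasing under inclusion (monotone), and a \emph{chore} if $V_i$ is nonincreasing. A valuation is \emph{additive} if it is the integral of densities $v_{i\ell}$, one for each layer $\ell$. It is \emph{subadditive} if $V_i(B\cup B')\le V_i(B)+V_i(B')$ for all $B,B'$.

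\paragraph{Idle layers and tracks.}
We add $n-m$ \emph{idle} layers that have no effect on the preferences. Deleting them from an envy-free division leaves an envy-free division of the original cake. We number the $n$ layers $1,\dots,n$ in an order of our choice. A \emph{track} is a contiguous layered piece that contains exactly one layer at each time. With $n$ layers and $n$ bundles, every bundle is a track.

\paragraph{Agreement.}
A set $S$ of $k$ bundles is a \emph{$k$-split} of a division if its union consists of exactly the layers $1,\dots,k$. The preferences \emph{support} the threshold $k\in[n-1]$ if, in every division with a $k$-split $S$, at least $k$ agents prefer some bundle in $S$. These agents may vary with the division, and may also prefer bundles outside $S$.

A valuation \emph{follows the order} of the layers if $V_i(T)\ge V_i(T')$ for all tracks $T,T'$ such that, at each time, the layer of $T$ has a smaller number than the layer of $T'$. An agent whose valuation follows the order prefers a bundle in every split.

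\begin{example}[Rooms and shifts]
An additive valuation follows the order if $v_{i1}(x)\ge\dots\ge v_{in}(x)$ at all times $x$. For meeting rooms, we list the rooms from largest to smallest and put the idle layers last. For hospital shifts, we put the idle layers first and then list the wards from lightest to most demanding. The densities of different agents need not be related in any other way.
\end{example}

\paragraph{Computational model.}
Our algorithm uses only the short-knife queries of \citet{HIS}. An \emph{eval} query returns an agent's value for an interval of one layer. A \emph{cut} query returns the shortest interval of one layer that starts at a given point and has a given value for her.

\section{The sliding cut}\label{sec:cut}
We first construct a family of partitions of the cake, indexed by a box, in which every boundary point gives a split. Splits will play the role that empty pieces play in the one-layer proof.

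A \emph{stack} is a list of tracks $T_1,\dots,T_r$ in which every layer met by $T_c$ precedes every layer met by $T_{c+1}$. For tracks $T,T'$ that meet no common layer, let $T*_\theta T'$ follow $T$ until time $\theta$ and $T'$ afterwards. This is again a track.

Let $1\le t<r$ and $y\in[0,r-t]$. Write $y=a+\theta$ with $a\in\{0,\dots,r-t-1\}$ and $\theta\in[0,1]$. The \emph{sliding cut of width $t$ at $y$} removes from the stack the \emph{block} of $t$ tracks
\[
T_{a+t+1}*_\theta T_{a+1},\quad T_{a+2},\ \dots,\ T_{a+t},
\]
and leaves the list
\[
T_1,\ \dots,\ T_a,\quad T_{a+1}*_\theta T_{a+t+1},\quad T_{a+t+2},\ \dots,\ T_r .
\]
This list is a stack. We label the tracks of the block by their indices modulo $t$; the two indices in the spliced track have the same residue. With this labeling, the pairs $(a,1)$ and $(a+1,0)$ give the same block and the same remaining stack. Hence both depend continuously on $y$ and on the original stack.

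Now fix positive integers $t_1,\dots,t_s$ with sum $n$, and put
\[
r_b=t_b+\dots+t_s,\qquad Q=\prod_{b=1}^{s-1}[0,r_{b+1}].
\]
Given $y\in Q$, start from the stack of all $n$ layers. For $b=1,\dots,s-1$, apply the sliding cut of width $t_b$ at $y_b$, and call the removed block $Z_b(y)$. The final stack is the block $Z_s(y)$. The blocks partition the cake, and no two tracks of the same block meet a common layer.

\begin{lemma}\label{lem:split}
For every $y\in\partial Q$ there is a nonempty proper subset $I\subset[s]$ such that the blocks $Z_b(y)$, $b\in I$, make up exactly the layers $1,\dots,k$, where $k=\sum_{b\in I}t_b$.
\end{lemma}
\begin{proof}
Call a set \emph{initial} if it consists of exactly the first $k$ layers for some $k\ge0$. We claim that, at every stage, each prefix $T_1,\dots,T_c$ of the current stack can be completed to an initial set by some of the blocks removed so far. This is clear at the start. After a cut at $a+\theta$, prefixes of length $c\le a$ are unchanged. A new prefix of length $c\ge a+1$, together with the new block, has the same union as the old prefix of length $c+t$. The claim follows.

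Consider the stack just before cut $b$. If $y_b=0$, then $Z_b$ is a prefix of it. The claim gives a set $I$ that contains $b$ but not $s$. If $y_b=r_{b+1}$, then $Z_{b+1},\dots,Z_s$ together make up a prefix. The claim gives a set $I$ that contains $s$ but not $b$. In both cases, comparing total lengths gives the value of $k$.
\end{proof}

The \emph{depth} $h(B)$ of a layered piece $B$ is the sum over all layers $\ell$ of $\ell$ times the length of $B$ in that layer. The depth of a track is its average layer number. Let $V=\{v\in\bbR^s:\sum_b v_b=0\}$, and define $g:Q\to V$ by
\[
g_b(y)=h(Z_b(y))-t_b\,\frac{n+1}{2}.
\]
For $y\in\partial Q$ and $I,k$ as in Lemma~\ref{lem:split},
\begin{equation}\label{eq:g}
\sum_{b\in I}g_b(y)=\frac{k(k+1)}2-\frac{k(n+1)}2<0 .
\end{equation}

\begin{lemma}\label{lem:degree}
The map $g:(Q,\partial Q)\to(V,V\setminus\{0\})$ has degree $\pm1$.
\end{lemma}
\begin{proof}
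For $s=1$, both $Q$ and $V$ are points. Otherwise define $L:V\to\bbR^{s-1}$ by
\[
L(v)_b=\frac{v_b}{t_b}-\frac{v_{b+1}+\dots+v_s}{r_{b+1}}.
\]
If $L(v)=0$, then all $v_b/t_b$ are equal and so $v=0$. Thus $L$ is an isomorphism. The number $L(g(y))_b$ is the average layer number of $Z_b$ minus that of the later blocks. By the definition of a stack, it is negative when $y_b=0$ and positive when $y_b=r_{b+1}$. The straight-line homotopy from $L\circ g$ to $y\mapsto y-y^\circ$, where $y^\circ$ is the center of $Q$, therefore has no zero on $\partial Q$.
\end{proof}

\section{Envy-free multi-layered cake cutting}
We prove that (b) implies (a), derive the consequences for ranked layers, and then prove the converse.

\subsection{Existence under partial agreement}
Fix a prime $p$, and suppose that every width $t_b$ is a power of $p$. We subdivide each block into bundles as in \citet{IM}. A reader interested only in commonly ranked layers may take all $t_b=1$, in which case the blocks are already bundles and all groups below are trivial.

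Let $G_b$ be the elementary abelian $p$-group of order $t_b$. Let $E_b$ be the \emph{chessboard complex} with rows $[2t_b-1]$ and columns $G_b$: its simplices are the sets of squares no two of which share a row or a column. It is $(t_b-2)$-connected \citep{BLVZ}, and $G_b$ acts freely on it by translating the columns.

Identify the labels of the tracks of $Z_b$ with the elements of $G_b$. A point of $E_b$ gives positive weights with sum $1$ to the squares of a simplex. Cut time into consecutive intervals with these lengths, in the order of the rows. During the interval of a square in column $\gamma$, give track $\tau$ to bundle $\tau+\gamma$. Each of the $t_b$ bundles then holds one track at a time, and holds each track during at most one interval. Since different tracks of a block meet different layers, these bundles are contiguous and non-overlapping.

Put $G=\prod_b G_b$ and $E=\prod_b E_b$. We have defined a division $\calA(y,e)$ that depends continuously on $(y,e)\in Q\times E$. The action of $G$ on $e$ renumbers the bundles within each block. Let $W_b$ be the space of real vectors indexed by $G_b$ with sum zero, and let $W=\bigoplus_b W_b$.

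\begin{lemma}\label{lem:zero}
Let $\varphi:Q\times E\to V$ be continuous and $G$-invariant, and let $\psi:Q\times E\to W$ be continuous and $G$-equivariant. Suppose that $(1-\lambda)\varphi(y,e)+\lambda g(y)\ne0$ for all $y\in\partial Q$, $e\in E$ and $\lambda\in(0,1]$. Then $\varphi$ and $\psi$ have a common zero.
\end{lemma}
\begin{proof}
We use cohomology with coefficients in $\bbF_p$. Let $M=E/G=\prod_b E_b/G_b$, and let $\xi$ be the vector bundle $E\times_G W$ over $M$. For odd $p$ it is orientable, because $G$ has odd order.

We first recall why its Euler class $\mathrm{eu}(\xi)$ is nonzero. The representation $W_b$ is a sum of nontrivial real lines if $p=2$, and of nontrivial complex lines otherwise. Its Euler class in $H^{t_b-1}(BG_b)$ is thus a product of nonzero linear forms in a polynomial subring of $H^*(BG_b)$, so it is nonzero. Since $E_b$ is $(t_b-2)$-connected, the map $H^{t_b-1}(BG_b)\to H^{t_b-1}(E_b/G_b)$ is injective. The class $\mathrm{eu}(\xi)$ is the cross product of the images, and is nonzero by the K\"unneth formula.

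The pair $(\varphi,\psi)$ defines a section of $V\oplus\xi$ over $Q\times M$. A section with no zero on $\partial Q\times M$ pulls the Thom class back to a class in $H^*(Q\times M,\partial Q\times M)$. This class is invariant under homotopies of such sections, and it vanishes if the section has no zero at all.

Suppose that $(\varphi,\psi)$ has no zero. By this and the hypothesis, the straight-line homotopy to the section $(g,0)$ has no zero on $\partial Q\times M$. By Lemma~\ref{lem:degree}, the class of $(g,0)$ is the cross product of a generator of $H^{s-1}(Q,\partial Q)$ with $\mathrm{eu}(\xi)$. This is nonzero, a contradiction.
\end{proof}

\begin{theorem}\label{thm:exist}
Suppose that the preferences are closed and that, for some prime $p$, they support every threshold $k\in[n-1]$ with $p\nmid\binom nk$. Then an envy-free division exists.
\end{theorem}
\begin{proof}
Write $n=\sum_a n_ap^a$ in base $p$, and let the list $t_1,\dots,t_s$ contain $n_a$ copies of $p^a$ for each $a$. If $k$ is the sum of a sublist, then each base-$p$ digit of $k$ is at most the corresponding digit of $n$. By Lucas's theorem, $p\nmid\binom nk$. Hence every threshold that occurs in Lemma~\ref{lem:split} is supported.

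Let $C_{ij}$ be the set of divisions in which agent $i$ prefers bundle $j$. It is closed, and nonempty by symmetry. Fix $\delta>0$ and put
\[
u_{ij}(\calA)=-\operatorname{dist}(\calA,C_{ij})-2\delta\,h(A_j).
\]
The second term breaks ties in favor of earlier layers. Let the weights $w_{ij}(\calA)$ be proportional to
\[
\max\{0,\ u_{ij}-\max\nolimits_{j'}u_{ij'}+\delta\},
\]
normalized so that $\sum_jw_{ij}=1$. They are continuous and respect renumbering of the bundles. Every agent prefers some bundle, and depths of tracks lie in $[1,n]$, so
\begin{equation}\label{eq:near}
w_{ij}(\calA)>0\quad\Longrightarrow\quad\operatorname{dist}(\calA,C_{ij})\le2n\delta .
\end{equation}

Let $d_j=\sum_iw_{ij}$ be the \emph{demand} for bundle $j$ of $\calA(y,e)$. Let $\varphi_b$ be $t_b$ minus the total demand for the bundles of block $b$. Let $\psi_b\in W_b$ be the vector of demands in block $b$, minus their mean. These maps have the symmetries required in Lemma~\ref{lem:zero}.

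Take $y\in\partial Q$, with $I$ and $k$ as in Lemma~\ref{lem:split}. The bundles of the blocks in $I$ form a $k$-split $S$. If agent $i$ prefers $j\in S$, then $u_{ij}\ge-2\delta k$, while $u_{ij'}\le-2\delta(k+1)$ for all $j'\notin S$. All her weight therefore lies on $S$. There are at least $k$ such agents, so $\sum_{b\in I}\varphi_b\le0$. Together with \eqref{eq:g}, this verifies the remaining hypothesis of Lemma~\ref{lem:zero}.

At a common zero of $\varphi$ and $\psi$, every bundle has demand $1$. The matrix $(w_{ij})$ is then doubly stochastic, so there is a permutation $\pi$ with $w_{i\pi(i)}>0$ for all $i$. Let $\delta\to0$. Since $Q\times E$ is compact, along a subsequence the zeros converge and $\pi$ is constant. By \eqref{eq:near}, the limit division lies in $C_{i\pi(i)}$ for every $i$.
\end{proof}

\subsection{Ranked layers}
\begin{theorem}\label{thm:ranked}
Let $m\le n$, and suppose that all valuations follow the same order of the layers, including the idle ones. Then there is an envy-free division with at most $2(n-1)$ cuts in total.

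More generally, let $N_1,\dots,N_n$ be positive integers. Any $N_1+\dots+N_n$ agents with such valuations can be assigned to the bundles of some division so that bundle $j$ receives $N_j$ agents, each of whom prefers it.
\end{theorem}
\begin{proof}
Every threshold is supported, so Theorem~\ref{thm:exist} applies with a prime $p>n$. All blocks are then single tracks, and each of the $n-1$ sliding cuts makes at most two cuts.

For groups, use the same proof with $\varphi_j=N_j-d_j$. At a split $S$, all agents put all their weight on $S$, so again $\sum_{j\in S}\varphi_j\le0$. A zero of $\varphi$ gives a fractional assignment in which bundle $j$ has load $N_j$. By the integrality of flows, there is an integral assignment with the same loads that uses only pairs of positive weight. We pass to the limit as before.
\end{proof}

The next corollary shows how the agreement can be weakened. In it, an agent \emph{puts layers $1,\dots,r$ first} if her valuation is additive and $v_{i1}\ge\dots\ge v_{ir}\ge v_{i\ell}$ at all times, for every $\ell>r$.

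\begin{corollary}\label{cor}
Let $m\le n$. An envy-free division exists in each of the following cases.
\begin{enumerate}
\item[(i)] The cake is a good for everyone, the idle layers come last, and at least $m-1$ of the valuations follow the order.
\item[(ii)] The cake is a good for everyone, the idle layers come last, $q$ is a prime with $m\le q\le n<2q$, and at least $n-q$ agents put layers $1,\dots,n-q$ first.
\item[(iii)] The preferences are closed, $n$ is even, and all even thresholds are supported.
\item[(iv)] The preferences are closed and all but at most two thresholds are supported.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i) and (ii), the bundles outside a $k$-split with $k\ge m$ are entirely idle, so these thresholds are supported. In (i), the $m-1$ agents support the others. In (ii), the thresholds $k\le n-q$ are supported by assumption, and $q$ divides $\binom nk$ for $n-q<k<q$. In (iii), $\binom nk$ is even for every odd $k$.

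For (iv), we use an observation of \citet{ES}. If $0<j<k<n$, then $\binom nk\binom kj=\binom nj\binom{n-j}{k-j}$. Were $\binom nj$ and $\binom nk$ coprime, $\binom nj$ would divide the smaller number $\binom kj$. Hence they have a common prime factor. The case of at most one unsupported threshold is immediate.
\end{proof}

For large $n$ there is a prime $q\in[n-n^{0.525},n]$ \citep{BHP}, which gives the form of (ii) stated in the introduction. Case (iii) allows the layers to be ranked in pairs, with arbitrary preferences within each pair. In case (iv), no further agreement is needed for up to three layers of goods, or up to three layers of chores. This includes the two-layer question of \citet{HIS}.

\subsection{The arithmetic condition is necessary}
Our counterexamples depend only on how one layer is cut. Let $\Delta=\{x\in\bbR^n_{\ge0}:\sum_ix_i=1\}$ record the lengths of its $n$ intervals from left to right. We construct scores for these intervals that are never all equal, and in which an empty interval can beat all nonempty ones only for prescribed numbers of nonempty intervals.

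\begin{lemma}\label{lem:scores}
Let $J\subseteq\{2,\dots,n-1\}$ satisfy $\gcd\{\binom nk:k\in J\}=1$. There is a continuous map $F:\Delta\to\bbR^n$ with the following properties.
\begin{enumerate}
\item[(F1)] The coordinates of $F(x)$ are never all equal.
\item[(F2)] If $x_i=0$, then $F_i(x)=0$. The sequence of the other coordinates of $F(x)$ depends only on the sequence of nonzero coordinates of $x$.
\item[(F3)] If $x$ has exactly $k<n$ nonzero coordinates and $k\notin J$, then $F_i(x)>0$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We change the map $x\mapsto x$ near the centers of the faces with $k\in J$ vertices. Let $\rho=1/(4n^2)$. For $k\in J$, define
\[
D_k=\Big\{z\in\bbR^k:\ \|z-\tfrac1k\one\|_\infty\le\rho,\ \sum_iz_i\le1\Big\},
\qquad \mu(z)=\frac{1-\sum_iz_i}{n-k}.
\]
The set $D_k$ is a $k$-dimensional convex body. Its boundary consists of an \emph{outer} part, where $\|z-\frac1k\one\|_\infty=\rho$, and a \emph{flat} part, where $\mu(z)=0$. The map $z\mapsto z-\mu(z)\one$ has positive coordinates on $D_k$. Since $k\ge2$, we can alter it on a disc inside the flat part to obtain a map $\partial D_k\to\bbR^k\setminus\{0\}$ of any desired degree $a_k\in\bbZ$. Let $H_k:D_k\to\bbR^k$ be a continuous extension of the altered map.

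For $S\subset[n]$ with $|S|=k\in J$, let $x_S$ list the coordinates in $S$ in their order, and put $U_S=\{x\in\Delta:x_S\in D_k\}$. On $U_S$, the set $S$ consists of exactly the coordinates larger than $1/(2n)$. Hence the sets $U_S$ are pairwise disjoint and avoid the center of $\Delta$. Define $F^0(x)=x$ outside these sets, and on $U_S$ let
\[
F^0(x)_S=H_k(x_S)+\mu(x_S)\one,\qquad F^0(x)_i=x_i\quad(i\notin S).
\]
This map is continuous, because $H_k$ was not altered on the outer part. It satisfies (F2). It also satisfies (F3), since a point as in (F3) always has a nonzero coordinate that is left unchanged.

Let $\bar F:\Delta\to\bbR^n/\bbR\one$ be induced by $F^0$. Outside the sets $U_S$, its only zero is the center of $\Delta$; we orient so that this zero has index $1$. On $U_S$, the number $\mu(x_S)$ is the mean of the coordinates outside $S$. Let $z'$ be the vector of their deviations from this mean, so that $(x_S,z')$ are affine coordinates on $\Delta$. Subtracting $\mu(x_S)\one$ from $F^0(x)$ shows that, in linear coordinates on the target, $\bar F$ is the map
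\[
(x_S,z')\longmapsto(H_k(x_S),z').
\]
At a zero, $x_S$ is interior to $D_k$ and $z'=0$, so $x$ is interior to $U_S$ and to $\Delta$. By excision and the product formula, $U_S$ contributes $\pm a_k$ to the degree of $\bar F$.

This contribution is the same for all $S$ of size $k$. Indeed, a permutation of the coordinates that maps $S$ to $S'$ in an order-preserving way conjugates the two local maps, and it has the same effect on the orientations of the domain and the target. The degree of $\bar F$ on $\partial\Delta$ is therefore
\[
1+\sum_{k\in J}\pm a_k\binom nk,
\]
with signs that do not depend on the $a_k$. By the assumption on $J$, we can choose the $a_k$ so that this is zero. By Hopf's degree theorem, the restriction of $F^0$ to $\partial\Delta$ then extends to a map $F:\Delta\to\bbR^n\setminus\bbR\one$. This gives (F1). Properties (F2) and (F3) concern only $\partial\Delta$, so they are retained.
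\end{proof}

\begin{theorem}\label{thm:tight}
Let $m=n$ and $R\subseteq[n-1]$, and suppose that no prime divides all $\binom nk$ with $k\in[n-1]\setminus R$. Then some profile of closed preferences supports every threshold in $R$ and admits no envy-free division.
\end{theorem}
\begin{proof}
We give each bundle of a division a \emph{score}, in one of two ways.
\begin{itemize}
\item If $n-1\notin R$, let $J=\{2,\dots,n-1\}\setminus R$. The hypothesis forces $n\ge3$, and $\binom n1=\binom n{n-1}$, so Lemma~\ref{lem:scores} applies. Score the bundles by applying $F$ to their intervals in layer $1$.
\item If $n-1\in R$, let $J=\{n-k:k\in[n-1]\setminus R\}$. Again Lemma~\ref{lem:scores} applies. Score the bundles by applying $-F$ to their intervals in layer $n$.
\end{itemize}
By (F2), it does not matter where empty intervals are placed in the left-to-right order. The scores are continuous, since they are continuous on the closed set of divisions compatible with each of the finitely many orders.

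Let agent $i$ prefer a bundle if at most $\max\{i-2,0\}$ bundles have a strictly higher score. These preferences are closed and do not depend on the numbering. A bundle of highest score is preferred by everyone. A bundle with exactly $a\ge1$ bundles above it is preferred by exactly the $n-a-1$ agents $i\ge a+2$.

By (F1), in every division there are $a\ge1$ bundles whose score exceeds the minimum. Only $n-a-1$ agents prefer any of the other $n-a$ bundles, so the division is not envy-free.

It remains to check a $k$-split $S$ with $k\in R$. Let $P$ be the set of bundles that meet the layer used for scoring; all other bundles have score $0$.

In the first case, $P\subseteq S$. If $P\ne S$, then $S$ contains a bundle of score $0$. If $P=S$, then $S$ contains a bundle of positive score, by (F3). Either way $S$ contains a bundle of highest score, which all agents prefer.

In the second case, $P$ is disjoint from $S$, so $|P|\le n-k$. If $|P|=n-k$, then (F3) shows that some bundle in $P$ has negative score. Thus at most $n-k-1$ bundles have positive score. The bundles in $S$ have score $0$, so at least $k$ agents prefer them.
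\end{proof}

Theorems~\ref{thm:exist} and~\ref{thm:tight} together prove Theorem~\ref{thm:main}.

\section{Approximately envy-free multi-layered cake cutting}
We now assume nothing about how the agents compare the layers. Our algorithm first gives each agent a single interval, so that feasibility is automatic. It then hands out the remaining cake by the following lemma. A \emph{gap} is a maximal unallocated interval of one layer; an unused layer is a single gap.

\begin{lemma}\label{lem:complete}
Let $m\le n$, and let $P_1,\dots,P_n$ be disjoint intervals of positive length, each within one layer. One can compute in polynomial time a division in which each $A_j$ has at most three intervals, contains $P_j$, and is covered by $P_j$ and at most three gaps.
\end{lemma}
\begin{proof}
Add the idle layers. If layer $\ell$ contains $a_\ell$ of the intervals, then $\sum_\ell a_\ell=n$. The number of unused layers is therefore the sum of $a_\ell-1$ over the used layers. Reserve $a_\ell-1$ unused layers for each used layer $\ell$.

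Consider a used layer. Renumber so that its intervals are $P_1,\dots,P_a$ from left to right, and call its reserved layers $L_1,\dots,L_{a-1}$. Let $x_0=0$ and $x_a=1$, and for $0<j<a$ let $x_j$ be the left endpoint of $P_{j+1}$. Bundle $A_j$ consists of
\begin{itemize}
\item the interval $[0,x_{j-1}]$ of $L_{j-1}$, if $j>1$;
\item the interval $[x_{j-1},x_j]$ of the used layer;
\item the interval $[x_j,1]$ of $L_j$, if $j<a$.
\end{itemize}
These bundles are tracks, and they partition the $a$ layers involved. For $j>1$, the set $A_j\setminus P_j$ lies in at most two reserved layers and the gap to the right of $P_j$. For $j=1$, it lies in at most one reserved layer and the gaps on the two sides of $P_1$. Finally, delete the idle layers.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $m\le n$ and $0<\varepsilon\le1$. Suppose that the valuations are monotone and subadditive, with value $0$ for the empty piece and $1$ for the whole cake. Then a division with $V_i(A_j)\le(4+\varepsilon)V_i(A_i)$ for all $i,j$ can be computed with $O(n^3/\varepsilon)$ queries, in time polynomial in $n$ and $1/\varepsilon$. Each bundle has at most three intervals.
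\end{theorem}
\begin{proof}
Put $\delta=\varepsilon/(15n)$ and run the following protocol, where $u_i$ denotes $V_i(P_i)$.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Grow-and-complete protocol.} Start with $P_i=\emptyset$ for all $i$.\\
\textit{Step 1.} Find a gap that some agent $i$ values at least $u_i+\delta$. If there is none, go to Step 3.\\
\textit{Step 2.} Each such agent $i$ marks the shortest prefix of this gap worth $u_i+\delta$ to her. An agent with the leftmost mark releases her interval and takes her marked prefix instead. Return to Step 1.\\
\textit{Step 3.} Complete the allocation by Lemma~\ref{lem:complete}.
}}
\medskip

Each execution of Step 2 raises some $u_i\le1$ by $\delta$, so there are at most $n/\delta$ executions. Each creates $O(1)$ new gaps, and so needs $O(n)$ queries if we store the values of the other gaps. This gives the stated bounds.

When a prefix is assigned, it is worth at most $u_i+\delta$ to every agent $i$, and the $u_i$ never decrease. On reaching Step 3, agent $i$ thus values every $P_j$ and every gap at most $u_i+\delta$. At most $2n+m\le3n$ such sets cover the cake. Subadditivity gives $u_i+\delta\ge1/(3n)$, whence $u_i\ge4/(15n)$ and $4\delta\le\varepsilon u_i$. In particular, every $P_i$ has positive length, and Lemma~\ref{lem:complete} applies. By subadditivity and monotonicity,
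\[
V_i(A_j)\le4(u_i+\delta)\le(4+\varepsilon)u_i\le(4+\varepsilon)V_i(A_i).\qedhere
\]
\end{proof}

\section{Discussion}
For closed preferences, each threshold can be dealt with in one of two ways: the agents support it, or a fixed prime divides its binomial coefficient. The classical one-layer theorem relies only on the first, and the prime-power theorem only on the second. Several questions lie beyond our results.
\begin{itemize}
\item \textbf{Additive valuations without agreement.} We do not settle whether arbitrary additive valuations admit an envy-free division for all $m\le n$. The preferences in Theorem~\ref{thm:tight} depend on the whole division. They show that a positive answer must use more than closedness.
\item \textbf{Personal rankings.} Suppose that each agent has a time-independent ranking of the layers, but the rankings differ. This includes all densities of the form $v_{i\ell}(x)=a_{i\ell}f_i(x)$ with $f_i\ge0$. Does an envy-free division exist for all $m\le n$?
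\item \textbf{Better approximations.} For one layer and additive valuations, a ratio of $2+\varepsilon$ can be reached in polynomial time \citep{ABKR,BK}. The two reserved layers in Lemma~\ref{lem:complete} account for the difference from our ratio. It would be interesting to remove this loss.
\end{itemize}

\end{document}
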